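\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Counterexamples to freezing limits]{Counterexamples to freezing limits for Bessel functions of large rank with complex arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Richter and Voit computed $\lim_{k_1\to\infty}J^B_{(k_1,k_2)}(x,k_1y)^{1/k_1}$ for real arguments and fixed $k_2$. We show that for complex arguments such freezing limits can fail to exist when all multiplicities grow linearly. For the root system $A_{N-1}$ with $N$ sufficiently large, we construct $x,y\in\R^N$ with
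$$J_k^A(x,iky)=e^{k\Phi}\bigl((A+o(1))\sin(\pi k)+O(e^{-cNk})\bigr)\qquad(k\to\infty),$$
where $A\ne0$ and $c>0$. The exponential rate thus depends on whether $k$ is an integer. For the same $N$, any given polydisc around $0\in\C^{2N}$, and all sufficiently small $\nu>0$, the functions $|J^B_{(k_1,\nu k_1)}(x,k_1y)|^{1/k_1}$ do not converge in measure on the polydisc. For $k_2=o(k_1)$ and every $N$, on the other hand, we prove convergence in measure near the origin, with a limit given by an assignment problem.
\end{abstract}

\maketitle

\section{Introduction}

Let $J_k^A$ and $J^B_{(k_1,k_2)}$ be the Bessel functions of the root systems $A_{N-1}$ and $B_N$, where $k_1$ belongs to the roots $\pm e_i$ and $k_2$ to the roots $\pm e_i\pm e_j$; see \cite{R1} for the background. Freezing limits describe these functions when one argument and some of the multiplicities are large. Richter and Voit \cite{RV} proved that for fixed $k_2\ge0$ and $x,y$ in the chamber $C_N^B=\{x_1\ge\ldots\ge x_N\ge0\}$,
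\begin{equation}\label{RV}
\lim_{k_1\to\infty}J^B_{(k_1,k_2)}(x,k_1y)^{1/k_1}=\exp\sum_{j=1}^NS(x_jy_j),\qquad
S(z):=\sqrt{1+z^2}-1-\ln\frac{1+\sqrt{1+z^2}}2 .
\end{equation}
They also raised the problem of finding the limits
\begin{equation}\label{open}
\lim_{k\to\infty}J_k^A(x,ky)^{1/k}\qquad\text{and}\qquad\lim_{\kappa\to\infty}J^B_{(\kappa,\nu\kappa)}(x,\kappa y)^{1/\kappa}\quad(\nu>0),
\end{equation}
and showed that the second one exists for $N=2$ and real arguments.

The Bessel functions are entire, and for imaginary $y$ they are the kernels of the Hankel transforms. It is therefore natural to ask how far \eqref{RV} and \eqref{open} extend to complex arguments. Zeros prevent pointwise convergence already for $B_1$. The reasonable question is whether the moduli converge in measure on bounded subsets of $\C^{2N}$. Our main result exhibits an arithmetic obstruction.

\begin{theorem}\label{thmA}
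There are $N_0\in\N$ and $c>0$ with the following property. For each $N\ge N_0$ there exist $x\in\R^N$ with distinct coordinates, $y=(y_1,y_2,0,\ldots,0)$ with $y_1>y_2>0$, and constants $\Phi\in\C$, $A\in\C\setminus\{0\}$ such that for real $k\to\infty$,
\begin{equation}\label{main}
J_k^A(x,iky)=e^{k\Phi}\Bigl((A+o(1))\sin(\pi k)+O(e^{-cNk})\Bigr).
\end{equation}
Moreover, $(x,iy)$ has a neighborhood $U\subset\C^{2N}$ such that
\begin{equation}\label{main2}
\sup_{(X,Y)\in U}|J_k^A(X,kY)|=O\bigl(e^{k(\Re\Phi-cN)}\bigr)\qquad\text{for integers } k\to\infty.
\end{equation}
\end{theorem}

Hence $|J_k^A(x,iky)|^{1/k}$ converges along $\N+1/2$, while its upper limit along $\N$ is smaller by a factor of at least $e^{cN}$. By \eqref{main2}, the smaller rate holds on a whole open set, so it is not caused by zeros near $(x,iy)$. The example carries over to type $B$. Put $\Delta_r:=\{(x,y)\in\C^{2N}:\|x\|_\infty,\|y\|_\infty<r\}$.

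\begin{theorem}\label{thmB}
Let $N\ge N_0$ and $r>0$. Then there is $\nu_0>0$ such that for each $\nu\in\,]0,\nu_0[$, the functions $|J^B_{(\kappa,\nu\kappa)}(x,\kappa y)|^{1/\kappa}$ do not converge in measure on $\Delta_r$ for $\kappa\to\infty$. In particular, they diverge on a set of positive measure.
\end{theorem}

The linear growth of $k_2$ is necessary here. To state this, we use the square root with nonnegative real part in $S$. Then $\Re S$ is continuous on $\C$, and we put
$$V(x,y):=\max_{\sigma\in S_N}\sum_{j=1}^N\Re S(x_jy_{\sigma(j)})\qquad(x,y\in\C^N).$$

\begin{theorem}\label{thmC}
Let $N\ge1$, and let $k_1\to\infty$ and $k_2=k_2(k_1)\ge0$ with $k_2/k_1\to0$. Then
\begin{equation}\label{upper}
\limsup\frac1{k_1}\ln|J^B_{(k_1,k_2)}(x,k_1y)|\le V(x,y)\qquad\text{for all } x,y\in\C^N.
\end{equation}
Moreover, for some absolute constant $r_0>0$, the functions $k_1^{-1}\ln|J^B_{(k_1,k_2)}(x,k_1y)|$ tend to $V$ in $L^1(\Delta_{r_0})$.
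\end{theorem}

Thus, near the origin of $\C^{2N}$, the hypothesis ``$k_2$ fixed'' in \eqref{RV} can be weakened to $k_2=o(k_1)$, provided that the coordinates are paired optimally. For $N\ge N_0$ it cannot be weakened to $k_2\le\nu k_1$ for any $\nu>0$, even if the limit is allowed to depend on the ratio $k_2/k_1$.

We point out three restrictions. Our construction gives no explicit value of $N_0$. The counterexamples say nothing against the limits \eqref{open} for real arguments. Finally, we do not know whether the convergence in Theorem \ref{thmC} holds locally on all of $\C^{2N}$.

Theorem \ref{thmA} should be compared with the following work. For real arguments, $J_k^A$ is an integral of a positive function over interlacing arrays, which Petrov and Xu \cite{PX} analyze in the scaling \eqref{open} by the real Laplace method. The special role of integer multiplicities goes back to Chalykh and Veselov \cite{CV}. Closest to our result is the paper of Morikawa \cite{Mo}, where $2i\sin(\pi k)$ is studied as a Stokes constant for fixed $k$ and large arguments. There it governs exponentially small corrections, whereas in \eqref{main} it multiplies the dominant term. For fixed $k$ and $N\to\infty$, arguments of small rank are treated by Guionnet and Ma\"ida \cite{GM} and, by contour integrals, by Cuenca \cite{C}.

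In Section 2 we write $J_k^A(x,iky)$ as a double contour integral whose kernel is a Kummer function. In Section 3 we use Runge's theorem to choose $x$ such that the relevant contour folds back on itself. One variable then crosses the same high saddle twice in opposite directions, once on each side of the other variable. The two crossings receive the factors $e^{\pm i\pi k}$, which gives Theorem \ref{thmA} in Section 4. Sections 5 and 6 contain the proofs of Theorems \ref{thmB} and \ref{thmC}.

\section{An integral representation and the Laplace method}

We first collect some facts on the monic Jack polynomials $P_\lambda=P_\lambda^{(1/k)}$ for $k>0$. Let
$$d_\lambda:=\prod_{(i,j)\in\lambda}\frac{\lambda_i-j+k(\lambda_j'-i+1)}{\lambda_i-j+1+k(\lambda_j'-i)},\qquad(\mu)_\lambda:=\prod_j(\mu-(j-1)k)_{\lambda_j}.$$
With sums over the partitions of length at most $N$ and componentwise squares, we have
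\begin{equation}\label{series}
J_k^A(x,y)=\sum_\lambda\frac{d_\lambda P_\lambda(x)P_\lambda(y)}{(kN)_\lambda},\qquad
J^B_{(k_1,k)}(x,y)=\sum_\lambda\frac{d_\lambda P_\lambda(x^2)P_\lambda(y^2/4)}{(kN)_\lambda\,(k_1+(N-1)k+\frac12)_\lambda};
\end{equation}
see \cite{BR,R2}. The $P_\lambda$ have nonnegative coefficients \cite{KS}, and both functions satisfy $|J(x,y)|\le J(|x|,|y|)\le e^{\|x\|\|y\|}$. We also use the Cauchy identity $\sum_\lambda d_\lambda P_\lambda(x)P_\lambda(t)=\prod_{j,l}(1-x_jt_l)^{-k}$ and the Sekiguchi operator
$$\mathcal D(u):=\prod_{i<j}(X_i-X_j)^{-1}\det\Bigl(X_i^{N-j}\bigl(X_i\partial_{X_i}+(N-j)k+u\bigr)\Bigr)_{i,j},$$
which satisfies (see \cite{M,OO})
\begin{equation}\label{sek}
\mathcal D(u)P_\lambda(X)=\prod_{j=1}^N\bigl(\lambda_j+(N-j)k+u\bigr)\cdot P_\lambda(X).
\end{equation}

We call a simple, piecewise smooth curve $\mathcal C$ from $-\infty$ to $+\infty$ \emph{admissible} if it agrees with the real axis outside a compact set. We write $z\prec z'$ if $z$ precedes $z'$ on $\mathcal C$. Moreover, let
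\begin{equation}\label{kummer}
F_k(\xi):={}_1F_1(k;2k;\xi)=\frac{\Gamma(2k)}{\Gamma(k)^2}\int_0^1(s(1-s))^{k-1}e^{s\xi}\,ds .
\end{equation}

\begin{lemma}\label{intrep}
Let $N\ge4$, $k\ge1$, and $y=(y_1,y_2,0,\ldots,0)$ with $y_1,y_2>0$. Let $\mathcal C$ be admissible and $x\in\C^N$ with $\Im x_j>\max_{\mathcal C}\Im z$ for all $j$. Put $f(z):=\prod_j(i(z-x_j))^{-k}$. Then
$$J_k^A(x,iky)=C_k\iint_{z\prec z'}e^{ik(y_2z+y_1z')}F_k\bigl(ik(y_1-y_2)(z-z')\bigr)(z'-z)^{2k}f(z)f(z')\,dz\,dz'$$
with a continuous branch of $\ln(z'-z)$ which depends on $\mathcal C$ only, and with
$$C_k=\frac{\Gamma(kN)\Gamma(kN-k)\Gamma(1+k)}{2\pi^2\,\Gamma(1+2k)}(k^2y_1y_2)^{1+k-kN}.$$
\end{lemma}

\begin{proof}
Let $\gamma_k:=\Gamma(1+2k)/\Gamma(1+k)$. By Theorem 3.5 of \cite{BR} in two variables, for $\mu>k$ and $\Re\zeta_1,\Re\zeta_2>0$,
$$\int_{]0,\infty[^2}J_k^{A_1}(-\zeta,t)P_\lambda(t)(t_1t_2)^{\mu-k-1}|t_1-t_2|^{2k}dt
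=\gamma_k\Gamma(\mu)\Gamma(\mu-k)\frac{(\mu)_\lambda P_\lambda(1/\zeta)}{(\zeta_1\zeta_2)^{\mu}}.$$
Take $\mu=kN$ and $\Re\zeta_1=\Re\zeta_2=s>\|x\|_\infty$, and put
$$\phi(t):=(t_1t_2)^{kN-k-1}J_k^A(ix,(t_1,t_2,0,\ldots,0))\cdot{\bf 1}_{]0,\infty[^2}(t).$$
The series \eqref{series} in $\phi$ is dominated by $e^{\|x\|_\infty(t_1+t_2)}$, and $|J_k^{A_1}(-\zeta,t)|\le e^{-s(t_1+t_2)}$. We may thus integrate termwise, and the Cauchy identity gives
$$\int J_k^{A_1}(-\zeta,t)\phi(t)|t_1-t_2|^{2k}dt=\gamma_k\Gamma(kN)\Gamma(kN-k)\prod_{l,j}(\zeta_l-ix_j)^{-k}.$$
As a function of $\Im\zeta$, this is the Dunkl transform of the continuous symmetric function $e^{-s(t_1+t_2)}\phi(t)$. It is integrable against the weight because $kN>2k+1$. We now apply the inversion theorem \cite{dJ}, whose constant is $(2\pi\gamma_k)^{-2}$, put $\zeta=(iz,iz')$, and use
$$J_k^{A_1}((z,z'),t)=e^{t_2z+t_1z'}F_k((t_1-t_2)(z-z')).$$
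This yields the claim with the line $\R-is$ in place of $\mathcal C$.

Finally, we shift this line to $\R$ and deform $\R$ into $\mathcal C$ by a compactly supported isotopy of the half plane $\Im z<\min_j\Im x_j$. By Stokes' theorem the integral does not change, since the boundary of the set of ordered pairs stays in the diagonal, where the form vanishes.
\end{proof}

A compact segment $I\subset\C$ is called a \emph{pass} for a holomorphic function $g$ if $\Re g$ has a strictly negative second derivative along $I$ and $g'$ vanishes at an inner point of $I$. The value of $\Re g$ at this point is the \emph{height} of the pass. We need the following standard form of the Laplace method.

\begin{lemma}\label{laplace}
Let $I_l$ be passes for $g_l$ with critical points $z_l^0$ $(l=1,\ldots,n)$. Let $\Psi_0(z):=\sum_lg_l(z_l)$ be holomorphic on a neighborhood $\Omega$ of $I:=\prod_lI_l$. Let $\Psi$ be holomorphic on $\Omega$ with $\delta:=\sup_\Omega|\Psi-\Psi_0|$ sufficiently small, and let $f_k$ be holomorphic functions which tend to a function without zeros, locally uniformly on $\Omega$. Then
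$$\int_Ie^{k\Psi}f_k\,dz=(A+o(1))\,k^{-n/2}e^{k\Psi_*}\quad(k\to\infty)\qquad\text{with } A\ne0,\quad\Psi_*=\Psi_0(z^0)+O(\delta).$$
If the data depend holomorphically on a parameter and the assumptions hold locally uniformly in it, then $A$ and $\Psi_*$ are holomorphic and the $o(1)$ is locally uniform.
\end{lemma}

\begin{proof}
By Cauchy's estimates and the implicit function theorem, $\Psi$ has a unique critical point $z^*=z^0+O(\delta)$ near $z^0$. Put $\Psi_*:=\Psi(z^*)$ and translate $I$ by $z^*-z^0$. The side walls lie near $\partial I$ and contribute exponentially less than $|e^{k\Psi_*}|$. On the translated box, $\Re\Psi$ has a negative definite Hessian. The substitution $z=z^*+t/\sqrt k$ and dominated convergence now lead to a convergent complex Gaussian integral, which is not zero.
\end{proof}

The factor $\sin(\pi k)$ will come from the classical connection formula for $F_k$. For $\xi\notin\,]-\infty,0]$ and $k\ge1$ put
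$$W_k(\xi):=\frac{k^k}{\Gamma(k)}\int_0^\infty\tau^{k-1}(1+\tau/\xi)^{k-1}e^{-k\tau}\,d\tau.$$

\begin{lemma}\label{conn}
For $\pm\Im\xi>0$ and with principal branches,
\begin{equation}\label{connection}
F_k(k\xi)=\frac{\Gamma(2k)}{\Gamma(k)}(k\xi)^{-k}\Bigl(e^{\pm i\pi k}W_k(\xi)+e^{k\xi}W_k(-\xi)\Bigr).
\end{equation}
For $|\xi|\ge2$ we have $|W_k(\xi)|\le2^k$. For $\Re\xi>0$ and $|\xi|$ sufficiently large, there is a holomorphic $\omega$ with $|\omega|\le1$ such that $e^{-k\omega}W_k$ converges locally uniformly to a function without zeros.
\end{lemma}

\begin{proof}
For \eqref{connection}, replace $[0,1]$ in \eqref{kummer} by the difference of the rays $s=-\tau/\xi$ and $s=1-\tau/\xi$ with $\tau\ge0$. The bound follows from $|1+\tau/\xi|\le e^{\tau/2}$. By the same estimate, the part $\tau\notin[1/10,20]$ of the integral is $O(e^{-2k})$. The interval $[1/10,20]$ is a pass of height $-1$ for $\ln\tau-\tau$, and Lemma \ref{laplace} with the parameter $1/\xi$ gives the last statement.
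\end{proof}

\section{Construction of the contour and the arguments}

In this and the next section we fix $\epsilon:=1/10$. We first construct two phase functions with the required saddles. We then realize them approximately by suitable $x$ and $y$.

\begin{proposition}\label{land}
There are an admissible curve $\mathcal C$, numbers $v_0,\Lambda>0$, and functions $g_2$ and $g_1(z):=g_2(z)+i\Lambda z$ as follows. If $D$ is the closed region below $\mathcal C$, then $g_2(z)-iv_0z$ is holomorphic near $D\cup\{\infty\}$ in the Riemann sphere. The curve contains disjoint segments $L_-\prec L_+\prec M$ such that, with $h_l:=\Re g_l$:
\begin{enumerate}
\item[\rm(1)] On $L_\pm$ we have $h_1<\epsilon$ and $h_2<4+\epsilon$. On $M$ we have $h_1,h_2<2+\epsilon$. On the rest of $\mathcal C$ we have $h_1,h_2<\epsilon$.
\item[\rm(2)] $M$ is a pass for $g_1$ of height $>2-\epsilon$, and $\pm\Re(z-z')>0$ for $z\in L_\pm$, $z'\in M$.
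\item[\rm(3)] There is a compact, simply connected polygonal region $K\subset D$ which contains $L_\pm$ and the arc of $\mathcal C$ between them, such that $i(z-z')\notin\,]-\infty,0]$ for $z\in K$, $z'\in M$.
\item[\rm(4)] There is a path $\gamma$ in $K$ such that each of the chains $L_+-\gamma$ and $L_-+\gamma$ can be closed in $K$ by paths on which $h_2<\epsilon$.
\item[\rm(5)] $\gamma$ contains a pass $M'$ for $g_2$ of height $>3-\epsilon$, and $h_2$ is smaller than this height on the rest of $\gamma$. Moreover, $\Im z<\Im z'$ for $z\in M'$, $z'\in M$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: A curve with a double point.} Let $p:=1/\sqrt3$ and
$$t(w):=\frac{w^3}{3w^2-1}=\frac w3+\frac1{18}\Bigl(\frac1{w-p}+\frac1{w+p}\Bigr),\qquad
G(w):=it(w)-\eta\,\frac{w^4(w-1)^2(w^2+1)}{(3w^2-1)^4}.$$
We indent the real axis by the lower semicircles of radius $1/4$ around $\pm p$. At the inner points of these arcs we have $\Im t>0$, and at their end points the last fraction is positive. We can thus fix $\eta>0$ such that $\Re G<0$ on the indented axis except at $0$ and $1$. Moreover, $\Re G\to-\eta/81$ at $\pm\infty$, and
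$$G(w)=O(w^3)\quad(w\to0),\qquad G(1)=i/2,\qquad G'(1)=0,\qquad\Re G''(1)<0.$$

Now let $\psi(w):=2w(w-1)/(w-2)$. Then $\psi(0)=\psi(1)=0$, $\psi'(0)=1$, and $\psi'(1)=-2$. Let $w_0,w_1$ be the local inverses of $\psi$ with $w_l(0)=l$. We have
$$G(w_1(z))=i/2-\alpha z^2+O(z^3)\qquad\text{with }\Re\alpha>0.$$
Fix $\vartheta\in\,]0,1]$ such that $\Re(\alpha z^2)>0$ for $z\ne0$ with $|\Im z|\le2\vartheta|\Re z|$, and put $\Sigma:=\{\Im z=\vartheta|\Re z|\}$.

We push the indented axis slightly into the open lower half plane, keeping fixed the point $1$, a short interval around $0$, and two distant rays. Near $1$ we let the new curve be $w_1(\Sigma)$. This can be done such that $\Re G<0$ still holds except at $0$ and $1$. For $w\ne w'$, the equation $\psi(w)=\psi(w')$ means $(w-2)(w'-2)=2$, which in the closed lower half plane forces $w,w'\in\R$. Therefore the image of our curve under $\psi$ has the origin as its only double point. It passes through $0$ first along the real axis and then along $\Sigma$.

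\emph{Step 2: A local model.} The rational function
$$B(z):=\frac{24}{6+i(z-1/z)}$$
vanishes at $0$ and $\infty$, has the poles $i(3\pm\sqrt8)$, and satisfies $\Re B\le4$ on $\R$. The function $B(-is)=24/(6+s+1/s)$ on $]0,\infty[$ has the unique, nondegenerate maximum $3$ at $s=1$.

Choose $R>2$ large and $d>0$ small, and put $\beta:=\vartheta d/2$, such that $|B|<\epsilon/2$ for $|z|\ge R/2$ and for $|z|\le2d$, and such that $\Re B<4+\epsilon$ on $\R+i\beta$. Let $\Lambda:=5/\beta$ and $\beta':=\epsilon/(4\Lambda)$. Let $\Pi$ be the polygonal path with the vertices
$$-R,\quad-R+i\beta,\quad-d+i\beta,\quad-i\beta',\quad d+i\beta,\quad R+i\beta,\quad R,$$
and let $L_-,L_+$ be its horizontal edges. Then $\Pi$ lies strictly below $\Sigma$, and the bounds (1) hold on $\Pi$ with $B$ in place of $g_2$. Let $K$ be the set of all points on or below $\Pi$ with $|\Re z|\le R$ and $\Im z\ge-R$. Finally, fix $\sigma\in\,]0,d[$ such that $[-\sigma,\sigma]$ lies strictly above $\Pi$.

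\emph{Step 3: Gluing.} For small $\rho>0$ we use the variable $z=\psi(w)/\rho$ and put
$$g_2:=\rho^{-5/2}G(w)+B(w/\rho)+\frac{4w}{3w^2-1}.$$
Let $\rho\to0$. On the branch $w=w_0(\rho z)$ we have $g_2\to B$ uniformly near $K$, since $G$ vanishes to third order at $0$. On the branch $w=w_1(\rho z)$ we have, locally uniformly,
$$g_2(z)=\rho^{-5/2}\,i/2-\rho^{-1/2}\alpha z^2+2+o(1).$$
On this second branch, $g_1$ thus has a critical point $z_1=O(\rho^{1/2})$. The segment $M:=z_1+[-\sigma,\sigma]$ is a pass for $g_1$ of height $2+o(1)$, and $h_2-h_1=o(1)$ on $M$.

We obtain $\mathcal C$ from the curve of Step 1, written in the variable $z$, by two changes. In the first passage we replace $[-R,R]$ by $\Pi$. In the second passage we replace the tip of $\Sigma$ by $M$ and two vertical segments. For small $\rho$ this curve is simple and admissible. By the argument principle, $\psi/\rho$ maps the closed region below the corresponding $w$-curve bijectively onto $D$. This region contains no finite pole of $g_2$ or $\psi$ and no critical point of $\psi$. As $w=\rho z/2+O(1)$ at infinity, the holomorphy statement holds with $v_0=\rho^{-3/2}/6$.

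Properties (2) and (3), and (1) on $\Pi\cup M$, are now clear for small $\rho$. For the rest of $\mathcal C$ we distinguish three cases. If $w$ is in a small fixed neighborhood of $0$, then $w$ and $z$ are real, $\Re G\le0$, and $|w/\rho|\ge R/2$, which gives $h_1=h_2<\epsilon$. If $w$ is in a small fixed neighborhood of $1$, then $|z|\ge\sigma/2$ and $h_l\le-c'\rho^{-1/2}|z|^2+O(1+|z|)$ for some $c'>0$. In the remaining case, $\Re G\le-c'$ and $\Im z=O(1/\rho)$, so that $h_l\le-c'\rho^{-5/2}+O(1/\rho)$. This proves (1).

Finally, $g_2$ has a critical point $z_2=-i+o(1)$. Let $\gamma$ be the segment from $-i\beta'$ to $-iR$, in which a short fixed piece around $-i$ is translated by $z_2+i$ and reconnected. Call the translated piece $M'$. Then (5) holds for small $\rho$. For (4), we connect $\pm d+i\beta$ with $-i\beta'$ and $\pm R+i\beta$ with $-iR$ along $\partial K$.
\end{proof}

Fix $H>1+\max_{\mathcal C}\Im z$, and fix $R_0$ such that $K$, $M$, and the nonreal part of $\mathcal C$ lie in $\{|z|<R_0\}$.

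\begin{lemma}\label{runge}
The set $D\cap\{|z|\le R_0\}$ has a neighborhood $\Omega\subset\{\Im z<H-1\}$ with the following property. For each $\delta>0$ there are $m,v,R_1>0$ such that for all sufficiently large $N$ there exist distinct $x_1,\ldots,x_N\in\R+iH$ and $c_N\in\C$ for which
\begin{equation}\label{gtilde}
\tilde g_2(z):=ivz-\frac mN\sum_{j=1}^N\ln\bigl(i(z-x_j)\bigr)+c_N
\end{equation}
satisfies $|\tilde g_2-g_2|<\delta$ on $\Omega$ and
\begin{equation}\label{tails}
\Re\tilde g_2(z)\le\epsilon+\delta-\frac m2\ln\max(1,|z|/R_1)\qquad(z\in\R,\ |z|\ge R_0).
\end{equation}
\end{lemma}

\begin{proof}
The set $D\cup\{\infty\}$ has arbitrarily small compact neighborhoods with connected complement. We fix a small one and choose a bounded $\Omega$ inside it. By Runge's theorem, $g_2(z)-iv_0z$ can be approximated on this neighborhood within $\delta/4$ by a rational function $r$ whose only pole is $i(H+1)$.

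Put $u(s):=-\pi^{-1}\Im r'(s+iH)$ for $s\in\R$. As $r'(z)=O(z^{-2})$, there is $L>0$ with $|u(s)|<L/(\pi(1+s^2))$. By the Poisson formula,
$$r'(z)=-\int_\R\frac{u(s)\,ds}{z-s-iH}\qquad(\Im z<H).$$
For $T\ge1$, the measure $d\mu(s):=\bigl(u(s)+\frac{LT^2}{\pi(s^2+T^2)}\bigr)ds$ is finite and has a positive density. Put $v:=v_0+L$ and
$$q(z):=iL(z-iH)-LT\ln\bigl(1+i(z-iH)/T\bigr).$$
A comparison of derivatives shows that
\begin{equation}\label{pot}
iv_0z+r(z)+q(z)=ivz-\int_\R\ln\frac{z-s-iH}{-s-iH}\,d\mu(s)+\text{const}.
\end{equation}
For $T\to\infty$ we have $q\to0$ locally uniformly, and $\Re q\le LH^2/(2T)$ on $\R$. Fix $T$ such that $|q|<\delta/4$ on $\Omega$ and $\Re q<\delta/4$ on $\R$.

Let $m:=\mu(\R)$, let $s_j$ be the $j/(N+1)$-quantiles of $\mu/m$, and put $x_j:=s_j+iH$. We define $\tilde g_2$ by replacing $\mu$ with $\frac mN\sum_j\delta_{s_j}$ on the right-hand side of \eqref{pot}. The integrand is bounded and continuous in $s$, locally uniformly in $z$. Hence the resulting error tends to $0$ locally uniformly on $\{\Im z<H\}$.

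For large real $|z|$, the quotient in \eqref{pot} has modulus at least $c'/|z|$ for all $s$. It has modulus at least $c'|z|$ on a fixed bounded interval which contains three quarters of the $s_j$. Thus $\Re\tilde g_2(z)\le C-\frac m2\ln|z|$ uniformly for large $N$. This gives \eqref{tails} for $|z|\ge R_1$ with a suitable $R_1$. For $R_0\le|z|\le R_1$ it follows from Proposition \ref{land}(1) and the locally uniform convergence.
\end{proof}

\section{Proof of Theorem \ref{thmA} via the integral representation}

The following lemma will allow us to move the second argument in \eqref{main2}. Its proof adapts the energy estimate of de Jeu \cite{dJ}.

\begin{lemma}\label{spread}
Let $x^0\in\C^N$ have distinct coordinates, let $U_0$ be a bounded neighborhood of $x^0$, and let $y^0\in\C^N$. Then there is $C>0$ such that for $k\ge1$ and $\|x-x^0\|,\|\eta\|\le1/C$,
$$|J_k^A(x,k(y^0+\eta))|\le Ce^{Ck\|\eta\|}\sup_{U_0}|J_k^A(\cdot,ky^0)|.$$
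\end{lemma}

\begin{proof}
Let $E_k$ be the Dunkl kernel and $T=(T_1,\ldots,T_N)$ the Dunkl operators. Choose a polynomial $Q$ with $Q(y^0)=|S_Ny^0|$ which vanishes at the other points of the orbit $S_Ny^0$. Then $E_k(\cdot,ky^0)=Q(T/k)J_k^A(\cdot,ky^0)$. Put $e_\sigma(t):=E_k(\sigma x,k(y^0+t\eta))$ for $\sigma\in S_N$. By Cauchy's estimates, $|e_\sigma(0)|\le C\sup_{U_0}|J_k^A(\cdot,ky^0)|$ for $x$ near $x^0$.

By continuity we may assume that the $\eta_j$ are distinct. The Dunkl equations in the second variable give, for $t\in\,]0,1]$,
$$e_\sigma'=k\langle\sigma x,\eta\rangle e_\sigma-k\sum_{i<j}\frac{\eta_i-\eta_j}{y_i^0-y_j^0+t(\eta_i-\eta_j)}\,(e_\sigma-e_{(ij)\sigma}).$$
The quotient equals $1/t>0$ if $y_i^0=y_j^0$, and it is $O(\|\eta\|)$ otherwise. As the maps $(e_\sigma)\mapsto(e_\sigma-e_{(ij)\sigma})$ are positive semidefinite, we get $\frac d{dt}\sum|e_\sigma|^2\le Ck\|\eta\|\sum|e_\sigma|^2$. This implies the claim.
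\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
We apply Lemma \ref{runge} with some $\delta\le\epsilon/2$, which will be specified below in terms of the data of Proposition \ref{land} only. For large $N$ we put
$$a:=N/m,\quad y_2:=av,\quad y_1:=a(v+\Lambda),\quad\tilde g_1(z):=\tilde g_2(z)+i\Lambda z,\quad\xi:=ia\Lambda(z-z').$$
By Lemma \ref{intrep}, $J_k^A(x,iky)=C_ke^{-2kac_N}I_k$ with
$$I_k=\iint_{z\prec z'}e^{ka(\tilde g_2(z)+\tilde g_1(z'))}F_k(k\xi)\,(z'-z)^{2k}\,dz\,dz'.$$
The bounds in Proposition \ref{land}(1) and (4) hold for $\Re\tilde g_l$ with $2\epsilon$ in place of $\epsilon$. We call a term \emph{negligible} if it is bounded by $C^ke^{(4+4\epsilon)ka}$ with $C$ independent of $k\ge1$ and $N$. For large $N$, such terms are $O(e^{4.5ka})$.

By \eqref{kummer}, $|F_k(k\xi)|\le\max(1,|e^{k\xi}|)$. Moreover, multiplication by $e^{k\xi}$ interchanges $\tilde g_1$ and $\tilde g_2$ in the exponent. For all pairs $z\prec z'$ outside $L_\pm\times M$, both exponents have real part at most $(4+4\epsilon)ka$ by (1). On the two unbounded rays, \eqref{tails} provides the additional factor $\max(1,|z|/R_1)^{-kN/2}$, which controls $|z'-z|^{2k}$. These pairs thus give a negligible contribution.

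On $L_\pm\times M$ we have $\pm\Im\xi>0$ by (2), and we insert \eqref{connection}. By (3), $|\xi|\ge2$ on $K\times M$ for large $N$, and $(z'-z)^{2k}=e^{i\theta k}(i(z-z'))^{2k}$ with the same constant $\theta\in\R$ for both signs. Put
$$B_k:=e^{i\theta k}\frac{\Gamma(2k)}{\Gamma(k)}(ka\Lambda)^{-k},\qquad
Z_k(z):=\int_Me^{ka(\tilde g_2(z)+\tilde g_1(z'))}(i(z-z'))^kW_k(\xi)\,dz'.$$
Then $|B_k|\le1$ for large $N$, and $Z_k$ is holomorphic near $K$. The terms with $e^{k\xi}W_k(-\xi)$ are negligible, as $\Re(\tilde g_1(z)+\tilde g_2(z'))\le2+4\epsilon$ on $L_\pm\times M$. The remaining terms are $B_ke^{\pm i\pi k}\int_{L_\pm}Z_k$. By (4) and Cauchy's theorem, $\int_{L_\pm}Z_k=\pm\int_\gamma Z_k$ up to negligible terms. Hence
\begin{equation}\label{sine}
I_k=2i\sin(\pi k)\,B_k\int_\gamma Z_k(z)\,dz+O(e^{4.5ka}).
\end{equation}

By (5), $\Re\xi\ge c'a$ on a fixed neighborhood of $M'\times M$. For large $N$, Lemma \ref{conn} thus shows that the integral over $M'\times M$ has the form in Lemma \ref{laplace}, with the large parameter $ka$ and the phase
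$$\tilde g_2(z)+\tilde g_1(z')+\frac1a\bigl(\ln(i(z-z'))+\omega(\xi)\bigr)=g_2(z)+g_1(z')+O(\delta+1/a).$$
Let $h>4.8$ be the sum of the heights of $M'$ and $M$. For small $\delta$ and large $N$, this integral is
$$(A'+o(1))\,k^{-1}e^{ka\Psi_*}\qquad\text{with } A'\ne0,\quad\Re\Psi_*=h+O(\delta+1/a).$$
By (5), the integral over $(\gamma\setminus M')\times M$ is bounded by $C^ke^{ka(h-c'+2\delta)}$, where $c'>0$ depends only on Proposition \ref{land}. We fix $\delta$ so small that, for large $N$, this part is exponentially smaller and $\Re\Psi_*>4.8$.

By Stirling's formula, $B_k\sim2^{-1/2}e^{i\theta k}(4/(ea\Lambda))^k$ and $C_k\sim C'k\,e^{C''k}$ with constants $C'>0$ and $C''\in\R$ which depend on $N$. For large $N$ we have $4/(ea\Lambda)\ge e^{-a/10}$. Therefore \eqref{sine} gives \eqref{main} with $c=1/(10m)$.

If we move $x$ in a small complex neighborhood and keep $c_N$ fixed, then \eqref{gtilde} changes by less than $\epsilon/2$, uniformly on $\mathcal C\cup\Omega$. Hence \eqref{sine} holds uniformly on this neighborhood. For integer $k$ we obtain there $J_k^A(\cdot,iky)=O(ke^{k(\Re\Phi-2cN)})$, and Lemma \ref{spread} yields \eqref{main2}.

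So far $x\in(\R+iH)^N$. As $J_k^A(X-iH{\bf 1},kY)=e^{-ikH\sum_jY_j}J_k^A(X,kY)$, we may pass to real $x$ after changing $\Phi$ and shrinking $U$.
\end{proof}

\section{Proof of Theorem \ref{thmB} via the series representation}

Let $k=\nu\kappa$, $x^2=\sqrt\nu\,X$, and $y^2=4\sqrt\nu\,Y$. Let $a_\lambda$ be the terms of the series \eqref{series} for $F^A:=J_k^A(X,kY)$. Then
$$F^B:=J^B_{(\kappa,\nu\kappa)}(x,\kappa y)=\sum_\lambda m_\lambda a_\lambda,\qquad
m_\lambda:=\frac{\kappa^{|\lambda|}}{(\kappa+(N-1)k+\frac12)_\lambda}\in\,]0,1].$$
Termwise estimates would destroy the cancellation in \eqref{main2}. We therefore show that the multipliers $m_\lambda^{\pm1}$ act almost locally in $X$.

\begin{lemma}\label{local}
Let $U'\Subset U''\subset\C^N$ be concentric polydiscs such that the points of $\overline{U''}$ have distinct coordinates. Let $\mathcal Y\subset\C^N$ be bounded, $\epsilon\in\,]0,1]$, and $b>0$. Then for all sufficiently small $\nu>0$, all $k\ge1$, and all $Y\in\mathcal Y$,
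$$\sup_{U'}|F^B|\le4e^{\epsilon k}\sup_{U''}|F^A|+e^{-bk}\qquad\text{and}\qquad\sup_{U'}|F^A|\le4e^{\epsilon k}\sup_{U''}|F^B|+e^{-bk}.$$
\end{lemma}

\begin{proof}
Put $\ell_j:=\lambda_j/k+N-j$, and write $k^{-N}\mathcal D(ku)=\sum_nu^{N-n}\mathcal E_n$. By \eqref{sek}, $\mathcal E_na_\lambda=e_n(\ell)a_\lambda$ with the elementary symmetric polynomials $e_n$. Each $\mathcal E_n$ is a polynomial of degree $n$ in the $k^{-1}\partial_{X_j}$, with coefficients which are independent of $k$ and bounded on $U''$.

For $\beta\in\N_0^N$ let $[\beta]:=\sum_nn\beta_n$. Let $[\beta]\le k$, and spend the fraction $n/k$ of the distance between $U'$ and $\partial U''$ on each factor $\mathcal E_n$ of $\mathcal E^\beta$. Cauchy's estimates then give a constant $C_1$, independent of $k$, such that for holomorphic $F$,
\begin{equation}\label{cauchy}
\sup_{U'}|\mathcal E^\beta F|\le C_1^{[\beta]}\sup_{U''}|F|.
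\end{equation}

Next, $m_\lambda=m(\ell)$ for the symmetric function
$$m(\ell):=\prod_{j=1}^N\frac{\phi(\ell_j)}{\phi(N-j)},\qquad\phi(s):=\frac{\kappa^{ks}\,\Gamma(\kappa+\frac12)}{\Gamma(\kappa+\frac12+ks)}.$$
Let $T\ge\max(N,2C_1)$ and $4\nu T\le1$. For $|s|\le2T$ we have $\frac{\Gamma'}{\Gamma}(\kappa+\frac12+ks)-\ln\kappa=O(\nu T)$, since $1/\kappa\le\nu$. Hence $\ln\phi(s)=O(k\nu T^2)$. If $\nu$ is small in terms of $T$, we thus have $|m^{\pm1}|\le e^{\epsilon k}$ for $\|\ell\|_\infty\le2T$.

The inequalities $|e_n(\ell)|\le T^n$ for $n=1,\ldots,N$ imply $\|\ell\|_\infty<2T$. Therefore $m^{\pm1}=\sum_\beta c_\beta^\pm e_1^{\beta_1}\cdots e_N^{\beta_N}$ with $|c_\beta^\pm|\le e^{\epsilon k}T^{-[\beta]}$. Let $p^\pm$ be the part of this series with $[\beta]\le k$. As $\sum_\beta2^{-[\beta]}\le4$, \eqref{cauchy} yields
\begin{equation}\label{pbound}
\sup_{U'}|p^\pm(\mathcal E)F|\le4e^{\epsilon k}\sup_{U''}|F|.
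\end{equation}

For a partition $\lambda$ put $s:=2e_1(\ell)/T$, and note that $0\le e_n(\ell)\le e_1(\ell)^n$. If $s\le1$, then $|m^{\pm1}-p^\pm|\le4e^{\epsilon k}s^k$. If $s>1$, then $|p^\pm|\le4e^{\epsilon k}s^k$. As $m_\lambda\le1$, in both cases
$$|m_\lambda-p^+|,\ |1-p^-m_\lambda|\ \le\ 5e^{\epsilon k}s^k\ \le\ 5\,(2e^{1+N^2}/T)^k\,e^{|\lambda|}.$$
Furthermore, $\sum_\lambda e^{|\lambda|}|a_\lambda|\le e^{ek\|X\|\|Y\|}$. Hence $F^B-p^+(\mathcal E)F^A$ and $F^A-p^-(\mathcal E)F^B$ are bounded on $U'$ by $(C_2/T)^k$, where $C_2$ is independent of $k,\nu,T$. We take $T\ge C_2e^b$, and the claim follows from \eqref{pbound}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
Let $(X^0,Y^0)$ be the point $(x,iy)$ of Theorem \ref{thmA}. Choose small polydiscs $U_0\Subset U_1\Subset U_2\Subset U_3$ around $X^0$ and $\mathcal Y$ around $Y^0$ with $U_3\times\mathcal Y\subset U$. We apply Lemma \ref{local} to the pairs $(U_2,U_3)$ and $(U_0,U_1)$ with $\epsilon:=\min(1,cN/4)$ and $b>cN+|\Re\Phi|$. For each small $\nu$, Theorem \ref{thmA} then gives
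\begin{align}
\limsup_{k\in\N}\ \sup_{U_2\times\mathcal Y}|F^B|^{1/\kappa}&\le e^{\nu(\Re\Phi-3\epsilon)},\label{int}\\
\liminf_{k\in\N+1/2}\ \sup_{\overline{U_1}\times\{Y^0\}}|F^B|^{1/\kappa}&\ge e^{\nu(\Re\Phi-\epsilon)}.\label{half}
\end{align}
In the variables $(x,y)$, the set in \eqref{int} is an open set $O$, which lies in $\Delta_r$ for small $\nu$. The set in \eqref{half} is a compact subset of $O$.

Assume that the functions $|F^B|^{1/\kappa}$ converge in measure on $O$. As they are uniformly bounded, they converge in $L^1(O)$. By \eqref{int}, the limit is at most $e^{\nu(\Re\Phi-3\epsilon)}$ almost everywhere. The functions are subharmonic, and the mean value inequality on balls of a fixed small radius now contradicts \eqref{half}.
\end{proof}

\section{Proof of Theorem \ref{thmC} via a maximum principle}

For \eqref{upper} we compare weighted maxima of the Bessel functions for two consecutive values of the first multiplicity. We write $\partial_j$ for the holomorphic derivative in $x_j$.

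\begin{proof}[Proof of Eq.~\eqref{upper}]
Fix $y\in\C^N$, and put $G_\kappa(x):=J^B_{(\kappa,k_2)}(x,\kappa y)$.

\emph{Step 1: The weight.} Outside the branch cuts we have $|S'|\le1$ and $zS'(z)=\sqrt{1+z^2}-1$. Hence $V$ is Lipschitz in $x$ with $|V|\le\|x\|\|y\|$, and $\Re(2x_j\partial_jV)\ge-1$ almost everywhere. For $\delta\in\,]0,1[$ let
$$\varphi:=(1-\delta)\widetilde V+\delta(\|x\|^2+\|y\|^2+1),$$
where $\widetilde V$ is a mollification of $V(\cdot,y)$ at a sufficiently small scale. Then
\begin{equation}\label{weight}
\varphi>V\qquad\text{and}\qquad\Re(2x_j\partial_j\varphi)>-1\quad(j=1,\ldots,N),
\end{equation}
and $\varphi\to V$ pointwise for $\delta\to0$. For $\epsilon\in\,]0,1]$ and the positive roots $R_+$ of $B_N$ we put
$$\varphi_\epsilon(x):=\varphi(x)-\epsilon\sum_{\alpha\in R_+}\ln|\langle\alpha,x\rangle|,\qquad
M(\kappa):=\max_{x\in\C^N}\bigl(\ln|G_\kappa(x)|-\kappa\varphi_\epsilon(x)\bigr).$$

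Fix $v\in\R^N$ with $\langle\alpha,v\rangle\ge1$ for all $\alpha\in R_+$. On the circle $e^{it}v$ the mean of $\ln|G_\kappa|$ is nonnegative. Together with $\ln|G_\kappa|\le\kappa\|x\|\|y\|$ and the quadratic growth of $\varphi$, this shows that $|M(\kappa)|\le C\kappa$ and that the maximizers $x^*$ lie in a ball, both uniformly in $\kappa,k_2,\epsilon$.

We next average over the circle $x^*+\sqrt\epsilon\,e^{it}v$. The mean of $\ln|G_\kappa|$ is at least its value at $x^*$, and the mean of $\varphi$ is at most $\varphi(x^*)+C\epsilon$. By maximality and Jensen's formula,
$$\sum_{\alpha\in R_+}\ln\max\Bigl(1,\frac{\sqrt\epsilon}{|\langle\alpha,x^*\rangle|}\Bigr)\le C.$$
Thus $x^*$ lies in a compact set $K_\epsilon$ on which $|\langle\alpha,x\rangle|\ge e^{-C}\sqrt\epsilon$ for all $\alpha$. On $K_\epsilon$, the function $\varphi_\epsilon-\varphi$ and its gradient are $O(\sqrt\epsilon)$. We fix any $\epsilon$ so small that \eqref{weight} holds for $\varphi_\epsilon$ on $K_\epsilon$.

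\emph{Step 2: Monotonicity.} We claim that $M(\kappa)\le M(\kappa-1)$ whenever $\kappa/(1+k_2)$ is sufficiently large. Otherwise there is a sequence of counterexamples with $\kappa\to\infty$, $k_2/\kappa\to0$, and maximizers $x^*\to x\in K_\epsilon$. Put $p_j:=2\partial_j\varphi_\epsilon(x)$. By maximality,
$$|G_\kappa(x^*+\zeta/\kappa)/G_\kappa(x^*)|\le(1+o(1))\,|e^{\langle p,\zeta\rangle}|$$
locally uniformly in $\zeta\in\C^N$. By the theorems of Montel and Liouville, these quotients tend to $e^{\langle p,\zeta\rangle}$. Hence for all multi-indices $\beta$,
\begin{equation}\label{jets}
(\kappa^{-1}\partial)^\beta G_\kappa(x^*)/G_\kappa(x^*)\to p^\beta.
\end{equation}

The Dunkl operators of type $B_N$ satisfy $\sum_j(T_j/\kappa)^{2l}G_\kappa=\sum_jy_j^{2l}G_\kappa$. On invariant functions, the operator on the left is a polynomial in the $\kappa^{-1}\partial_j$ whose coefficients are polynomials in $1/\kappa$, $k_2/\kappa$, and the $1/\langle\alpha,x\rangle$. For $k_2=0$ it equals $\sum_j(\kappa^{-2}\partial_j^2+2x_j^{-1}\kappa^{-1}\partial_j)^l$. Therefore \eqref{jets} gives $\sum_j(p_j^2+2p_j/x_j)^l=\sum_jy_j^{2l}$ for $l=1,\ldots,N$. For $q_j:=1+x_jp_j$ this means $q_j^2=1+x_j^2y_{\sigma(j)}^2$ with some $\sigma\in S_N$. By \eqref{weight} we have $\Re q_j>0$, so $q_j$ is the root which occurs in $S(x_jy_{\sigma(j)})$.

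By \eqref{series} and \eqref{sek} in the variables $X=x^2$, and by continuity for $k_2=0$,
$$J^B_{(\kappa-1,k_2)}=\prod_{j=1}^N\bigl(\kappa-\tfrac12+(N-j)k_2\bigr)^{-1}\cdot\mathcal D(\kappa-\tfrac12)J^B_{(\kappa,k_2)}.$$
For $x':=\kappa x^*/(\kappa-1)$, \eqref{jets} thus implies $G_{\kappa-1}(x')/G_\kappa(x^*)\to\prod_j(1+q_j)/2$. Moreover, $\kappa\varphi_\epsilon(x^*)-(\kappa-1)\varphi_\epsilon(x')\to\varphi_\epsilon(x)-\sum_j\Re(q_j-1)$. Using the point $x'$ in $M(\kappa-1)$, we obtain
$$\liminf\bigl(M(\kappa-1)-M(\kappa)\bigr)\ge\varphi_\epsilon(x)-\sum_j\Re S(x_jy_{\sigma(j)})\ge\varphi_\epsilon(x)-V(x,y)>0,$$
a contradiction.

\emph{Step 3: Conclusion.} By Step 2, $M(k_1)\le M(\kappa_0)\le C\kappa_0$ for some $\kappa_0=O(1+k_2)=o(k_1)$. Hence the upper limit in \eqref{upper} is at most $\varphi_\epsilon(x)$. Letting $\epsilon\to0$ and then $\delta\to0$, we get \eqref{upper} outside the hyperplanes $\langle\alpha,x\rangle=0$. The mean value inequality, Fatou's lemma, and the continuity of $V$ extend it to all $x$.
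\end{proof}

Let $\mathcal U$ be the open set of all $(x,y)\in\C^{2N}$ with $|x_iy_j|<1$ for all $i,j$, for which the identity is the only maximizer in the definition of $V$. The function $V$ is pluriharmonic on $\mathcal U$.

\begin{lemma}\label{connected}
There is an absolute constant $r_0>0$ such that each point of $\mathcal U\cap\Delta_{r_0}$ can be joined in $\mathcal U$ to a real point $(x,y)$ for which $|x_j|$ and $|y_j|$ are positive and decreasing in $j$.
\end{lemma}

\begin{proof}
It suffices to construct the path in the variables $X=x^2$ and $Y=y^2/4$. For scalar arguments we write $S(xy)=s(XY)$, where $s$ is holomorphic near $0$. We replace $Y$ by $P:=Ys'(XY)$, that is, $Y=P+XP^2$. For $|X|,|X'|\le1$, $|P|\le r$, and small $r$, Taylor's formula gives
$$s(X'Y)-s(XY)=P(X'-X)+R(X,X',P)(X'-X)^2,\qquad|R|\le Cr^2,\quad|\partial_PR|\le Cr,$$
with an absolute constant $C$. Membership in $\mathcal U$ means that for all $\sigma\ne\mathrm{id}$,
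$$\Theta_\sigma(P):=\Re\sum_j\Bigl(P_j(X_j-X_{\sigma(j)})-R(X_j,X_{\sigma(j)},P_j)(X_j-X_{\sigma(j)})^2\Bigr)>0.$$
In particular, the $X_j$ are distinct.

Put $P(t):=(1-t)P+tr\overline X$ for $t\in[0,1]$. Then $|R(\cdot,\cdot,P_j(t))-(1-t)R(\cdot,\cdot,P_j)|\le3Ctr^2$. As $\Re\sum_j\overline{X_j}(X_j-X_{\sigma(j)})=\frac12\sum_j|X_j-X_{\sigma(j)}|^2$, we get
$$\Theta_\sigma(P(t))\ge(1-t)\Theta_\sigma(P)+t\Bigl(\frac r2-3Cr^2\Bigr)\sum_j|X_j-X_{\sigma(j)}|^2.$$
We fix a small $r<1/(6C)$, and then $r_0\le1$ such that $\|P\|_\infty\le r$ on $\Delta_{r_0}$. The path $P(t)$ then stays in $\mathcal U$. For $t=1$, the inequality shows that all points with $P=r\overline X$ and distinct $X_j$ in the closed unit disc belong to $\mathcal U$. Among these points we can move $X$ to a positive decreasing vector, and $Y=rX+r^2X^3$ is then positive and decreasing as well.
\end{proof}

\begin{proof}[Proof of the convergence statement in Theorem \ref{thmC}]
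The functions $u_{k_1}:=k_1^{-1}\ln|J^B_{(k_1,k_2)}(x,k_1y)|$ are plurisubharmonic on $\C^{2N}$, locally uniformly bounded above, and equal to $0$ at the origin. By Theorem 4.1.9 of \cite{H}, each sequence of them has a subsequence which converges in $L^1_{loc}$ to a plurisubharmonic $u$. Along this subsequence, $\limsup u_{k_1}\le u$ everywhere, with equality almost everywhere. By \eqref{upper} we have $u\le V$. It remains to show that $u=V$ almost everywhere on $\Delta_{r_0}$.

Let $(x,y)\in\mathcal U$ be a real point as in Lemma \ref{connected}. Define $c_j>0$ by $c_j(1+c_j)=x_j^2y_j^2/4$, and put $\lambda_j:=\lfloor c_jk_1\rfloor$. We keep only the term of this partition in \eqref{series}, and use
$$P_\lambda(X)\ge X^\lambda,\qquad d_\lambda\ge\prod_j\frac{(k_2)_{\lambda_j}}{(1+Nk_2)_{\lambda_j}},\qquad(k_2N)_\lambda\le\prod_j(Nk_2)_{\lambda_j}.$$
For large $k_1$ this gives, also for $k_2=0$ by continuity,
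$$J^B_{(k_1,k_2)}(x,k_1y)\ge\prod_{j=1}^N\frac{(\lambda_j-1)!}{N(1+Nk_2)_{\lambda_j-1}}\cdot
\frac{(k_1x_jy_j/2)^{2\lambda_j}}{(1+Nk_2)_{\lambda_j}(k_1+Nk_2+\frac12)_{\lambda_j}}.$$
As $k_2=o(k_1)$, Stirling's formula yields $\liminf u_{k_1}(x,y)\ge\sum_j(2c_j-\ln(1+c_j))=V(x,y)$.

The plurisubharmonic function $u-V\le0$ on $\mathcal U$ therefore vanishes at this point, and hence on its connected component. By Lemma \ref{connected}, $u=V$ on $\mathcal U\cap\Delta_{r_0}$. Finally, the $N!$ sums in the definition of $V$ are distinct real analytic functions on $\Delta_{r_0}$. Almost every point of $\Delta_{r_0}$ thus lies in $\mathcal U$ after a permutation of the $y_j$. As $u$ and $V$ are symmetric in $y$, the proof is complete.
\end{proof}

\end{document}
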